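# A Short Proof of the Characterization of Scoring Rules for Linear Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

Frongillo and Kash (2015) showed that the scoring rules which elicit the mean of a random vector are, on the relative interior of the report space, exactly the Bregman scores. Their theorem assumes no smoothness and allows any convex set of distributions. Its proof rests on two general characterizations of truthful scores and on path integration of a subgradient field.

We give a short proof from the definition of properness. Two properness inequalities, repeated along a finite chain of mixtures, show that the difference between the expected scores of two reports depends only on the mean. The representation follows at once. The argument uses no derivatives, line integrals, or separation theorems, and it needs no interior point in the set of distributions. It also covers ratios of expectations.

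**Keywords:** Property elicitation, scoring rule, linear property, Bregman divergence, monotonicity.

## 1. Introduction

A forecaster penalized by squared error does best to report the mean of her belief, and the same is true for any Bregman divergence. A basic theorem of property elicitation says that there are essentially no other examples. It thus describes all the losses available for estimating a mean or for evaluating forecasts of one. In this paper we give an elementary proof of the theorem in its general form.

The result originates with Savage (1971). Later versions include those of Osband and Reichelstein (1985), Banerjee et al. (2005), Gneiting (2011), and Abernethy and Frongillo (2012), under varying assumptions on the outcomes and the regularity of the score. Answering a question of Gneiting, Frongillo and Kash (2015, Theorem 11) gave one statement covering arbitrary outcome spaces, arbitrary convex sets of distributions, and nondifferentiable scores. Theirs is the only proof we know at this level of generality, and it is the closest work to ours.

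Their proof first applies a general characterization of property elicitation (Frongillo and Kash, 2014) to obtain a field of subgradients on the set of distributions. It integrates this field around a parallelogram, using monotonicity for integrability and path independence to compare the sides. It then extends the score to signed measures and pulls it back to the report space through a right inverse of the mean. A second characterization theorem finishes the argument.

We keep their intermediate goal and their parallelogram, but need none of this machinery. We cut the parallelogram into $n$ congruent strips and compare the two ends of a diagonal of each strip. All these diagonals are the same vector, so the $n$ resulting inequalities chain together by transitivity.

The ingredients are familiar. Combining two incentive constraints gives the monotonicity condition of mechanism design (Rochet, 1987), and chaining constraints along a segment is standard in local-to-global arguments (Archer and Kleinberg, 2008; Carroll, 2012). Fine subdivision is a classical way to show that subgradients determine a convex function up to a constant; Apt and Heering (2022) discuss other integration-free proofs of such uniqueness statements. Comparisons along a path of mixtures appear in work on order-sensitive scores (Nau, 1985; Fissler and Ziegel, 2019). Our last step is the upper envelope argument for proper scoring rules (Savage, 1971; Gneiting and Raftery, 2007). Our contribution is to arrange the comparisons so that they give the whole theorem directly.

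We prove the following:

1. The characterization of scores for linear properties (Lemma 3 and Theorem 4);
2. A supplement on boundary reports, where the published statement needs a qualification (Proposition 5);
3. The characterization for ratios of expectations, by the same argument (Corollary 6).

## 2. Background

### 2.1. Scoring rules and linear properties

Fix a measurable space $\Omega$ and a nonempty convex set $\mathcal P$ of probability measures on it. A function is *$\mathcal P$-integrable* if it is integrable under every $p\in\mathcal P$. A $\mathcal P$-integrable $\phi:\Omega\to\mathbb R^k$ defines the *linear property* $\Gamma(p)=\mathbb E_p[\phi]$. Its report space $\mathcal R=\Gamma(\mathcal P)$ is convex, and we write $\mathcal R^\circ$ for its relative interior.

**Definition 1** *A* scoring rule *is a function $\mathsf S:\mathcal R\times\Omega\to\mathbb R$ with each $\mathsf S(r,\cdot)$ $\mathcal P$-integrable. Write $\mathsf S(r,p)=\mathbb E_p[\mathsf S(r,\cdot)]$. The rule* weakly elicits $\Gamma$ on $\mathcal R'\subseteq\mathcal R$ *if*

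$$\mathsf S(r,p)\le \mathsf S(\Gamma(p),p) \tag{1}$$

*whenever $r\in\mathcal R$ and $\Gamma(p)\in\mathcal R'$. It is* interior-proper *if (1) holds whenever both $r$ and $\Gamma(p)$ lie in $\mathcal R^\circ$.*

In particular, a rule that weakly elicits $\Gamma$ on $\mathcal R^\circ$ is interior-proper. We extend the notation $\mathsf S(r,\cdot)$ linearly, so that for example $\mathsf S(r,p-q)=\mathsf S(r,p)-\mathsf S(r,q)$.

### 2.2. Convexity

**Definition 2** *A vector $dG_r\in\mathbb R^k$ is a* subgradient *of a function $G$ at $r$ if $G(x)\ge G(r)+dG_r\cdot(x-r)$ for every $x$ in the domain of $G$.*

The main proof uses two elementary facts about a nonempty convex set $\mathcal R\subseteq\mathbb R^k$.

**(F1)** The set $\mathcal R^\circ$ is nonempty and convex. If $r\in\mathcal R^\circ$ and $m\in\mathcal R$, then $r\in\epsilon m+(1-\epsilon)\mathcal R$ for all small $\epsilon>0$.

The second assertion holds because $(r-\epsilon m)/(1-\epsilon)$ lies in the affine hull of $\mathcal R$ and tends to $r$.

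**(F2)** A function $\ell:\mathcal R\to\mathbb R$ that preserves convex combinations is the restriction of an affine function on $\mathbb R^k$.

To see this, choose an affine basis $x_0,\dots,x_d\in\mathcal R$ of the affine hull, and write $x\in\mathcal R$ as an affine combination $x=\sum_j\lambda_jx_j$. Moving the negative terms to the left and normalizing gives an equality of two convex combinations. Applying $\ell$ yields $\ell(x)=\sum_j\lambda_j\ell(x_j)$.

## 3. Linear properties

Replacing a distribution by another with the same mean may change the expected score. The key point is that the change is the same for every interior report. This is essentially the statement of Lemma 9 of Frongillo and Kash (2015), which we prove directly.

**Lemma 3** *Let $\mathsf S$ be interior-proper, and let $p,q\in\mathcal P$ satisfy $\Gamma(p)=\Gamma(q)$. Then $\mathsf S(r,p-q)=\mathsf S(s,p-q)$ for all $r,s\in\mathcal R^\circ$.*

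**Proof** Let $m$ be the common mean. By (F1) there are $\epsilon\in(0,1)$ and $u,v\in\mathcal P$ with $r=\epsilon m+(1-\epsilon)\Gamma(u)$ and $s=\epsilon m+(1-\epsilon)\Gamma(v)$. Fix $n\ge1$, and for $i=0,\dots,n$ define the following members of $\mathcal P$:

$$u_i=u+\tfrac in(v-u),\qquad p_i=\epsilon p+(1-\epsilon)u_i,\qquad q_i=\epsilon q+(1-\epsilon)u_i .$$

Both $p_i$ and $q_i$ have mean $r_i=r+\frac in(s-r)\in\mathcal R^\circ$. For $i\ge1$, inequality (1) therefore gives

$$\mathsf S(r_{i-1},p_i)\le \mathsf S(r_i,p_i),\qquad \mathsf S(r_{i-1},q_{i-1})\ge \mathsf S(r_i,q_{i-1}).$$

Subtracting, we get $\mathsf S(r_{i-1},w)\le\mathsf S(r_i,w)$, where

$$w=p_i-q_{i-1}=\epsilon(p-q)+\tfrac{1-\epsilon}{n}(v-u)$$

does not depend on $i$. Hence $\mathsf S(r,w)\le\mathsf S(s,w)$, that is,

$$\epsilon\,\mathsf S(r,p-q)+\tfrac{1-\epsilon}{n}\,\mathsf S(r,v-u)\;\le\;\epsilon\,\mathsf S(s,p-q)+\tfrac{1-\epsilon}{n}\,\mathsf S(s,v-u).$$

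Letting $n\to\infty$ gives $\mathsf S(r,p-q)\le\mathsf S(s,p-q)$. Exchanging $p$ and $q$ gives the reverse inequality. ■

To obtain the characterization, we subtract the score of one fixed report.

**Theorem 4 (Frongillo and Kash, 2015)** *Let $\Gamma(p)=\mathbb E_p[\phi]$. A scoring rule $\mathsf S$ is interior-proper if and only if there are a convex $G:\mathcal R^\circ\to\mathbb R$ with subgradients $\{dG_r\}_{r\in\mathcal R^\circ}$ and a $\mathcal P$-integrable $f:\Omega\to\mathbb R$ such that, for all $r\in\mathcal R^\circ$ and $\omega\in\Omega$,*

$$\mathsf S(r,\omega)=G(r)+dG_r\cdot(\phi(\omega)-r)+f(\omega)+h(r,\omega), \tag{2}$$

*where $\mathbb E_p[h(r,\cdot)]=0$ for all $r\in\mathcal R$ and $p\in\mathcal P$. In particular, every rule that weakly elicits $\Gamma$ on $\mathcal R^\circ$ has this form.*

**Proof** If (2) holds, then for $r,\Gamma(p)\in\mathcal R^\circ$ the subgradient inequality gives

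$$\mathsf S(r,p)-\mathbb E_p[f]=G(r)+dG_r\cdot(\Gamma(p)-r)\le G(\Gamma(p))=\mathsf S(\Gamma(p),p)-\mathbb E_p[f]. \tag{3}$$

Conversely, let $\mathsf S$ be interior-proper. Fix $s\in\mathcal R^\circ$ and put $f=\mathsf S(s,\cdot)$. By Lemma 3, for each $r\in\mathcal R^\circ$ the formula

$$\ell_r(\Gamma(p))=\mathsf S(r,p)-\mathbb E_p[f] \tag{4}$$

gives a well-defined function $\ell_r:\mathcal R\to\mathbb R$. It preserves convex combinations, since $\Gamma$ and the right side of (4) do. Put $G(r)=\ell_r(r)$. By (F2) there is a vector $dG_r$ with

$$\ell_r(x)=G(r)+dG_r\cdot(x-r)\qquad\text{for all }x\in\mathcal R. \tag{5}$$

Inequality (1) now reads $\ell_r(x)\le\ell_x(x)=G(x)$ for $r,x\in\mathcal R^\circ$. Thus $dG_r$ is a subgradient of $G$ at $r$, and $G=\max_r\ell_r$ is convex on $\mathcal R^\circ$. Define $h(r,\cdot)$ by (2) for $r\in\mathcal R^\circ$, and as zero otherwise. Its expectations vanish by (4) and (5). ■

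This completes the proof of the characterization. Note that it takes interior points only in the finite-dimensional set $\mathcal R$. The original argument selects a point in the relative algebraic interior of $\mathcal P$, which can be empty. For example, if $\mathcal P$ consists of all distributions on $\mathbb R$ with finite mean, such a point would need an atom at every real number. The proof above covers this case with no change.

We next compare Theorem 4 with the wording of Theorem 11 of Frongillo and Kash (2015). The two agree when $\mathcal R=\mathcal R^\circ$, and both assert (2) only for interior reports. The published wording, however, lets boundary reports compete in (1), and it asks for $G$ and its subgradients on all of $\mathcal R$, although its proof constructs them on $\mathcal R^\circ$. Read literally, each implication can then fail at the boundary (Examples 1 and 2 in Appendix A). The following supplement gives an exact equivalent for each side of the published statement. Its proof is also in Appendix A.

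**Proposition 5** *Let $\Gamma$ be a linear property and $\mathsf S$ a scoring rule.*

*(a) $\mathsf S$ weakly elicits $\Gamma$ on $\mathcal R^\circ$ if and only if it has a representation as in Theorem 4 and $\mathsf S(r,p)\le G(\Gamma(p))+\mathbb E_p[f]$ whenever $r\in\mathcal R\setminus\mathcal R^\circ$ and $\Gamma(p)\in\mathcal R^\circ$.*

*(b) $\mathsf S$ has such a representation with a convex $G:\mathcal R\to\mathbb R$ and subgradients $\{dG_r\}_{r\in\mathcal R}$ if and only if it agrees on $\mathcal R^\circ\times\Omega$ with a rule that weakly elicits $\Gamma$ on all of $\mathcal R$.*

In particular, the published conclusion holds exactly as worded for every rule that weakly elicits $\Gamma$ on $\mathcal R$.

## 4. Ratios of expectations

Now let $b:\Omega\to\mathbb R$ be $\mathcal P$-integrable with $\mathbb E_p[b]>0$ for all $p\in\mathcal P$. Let $\Gamma(p)=\mathbb E_p[\phi]/\mathbb E_p[b]$ and $\mathcal R=\Gamma(\mathcal P)$, and apply Definition 1 to this $\Gamma$. Frongillo and Kash (2015, Theorem 13) reduce this case to the linear one by rescaling the distributions. Their rescaling works equally well with our proof.

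**Corollary 6** *Theorem 4 holds for $\Gamma(p)=\mathbb E_p[\phi]/\mathbb E_p[b]$, with (2) replaced by*

$$\mathsf S(r,\omega)=G(r)\,b(\omega)+dG_r\cdot(\phi(\omega)-r\,b(\omega))+f(\omega)+h(r,\omega). \tag{6}$$

**Proof** Let $\mathcal Q=\{p/\mathbb E_p[b]:p\in\mathcal P\}$. A convex combination of members of $\mathcal Q$ is a positive multiple of a member of $\mathcal P$, and it integrates $b$ to $1$. Hence $\mathcal Q$ is convex. The linear map $\mu\mapsto\int\phi\,d\mu$ sends $p/\mathbb E_p[b]$ to $\Gamma(p)$, so it maps $\mathcal Q$ onto $\mathcal R$, which is therefore convex too. Rescaling $p$ affects neither (1) nor the condition on $h$.

Now run the proofs of Lemma 3 and Theorem 4 on $\mathcal Q$. They use total mass one only to integrate the constant $G(r)-dG_r\cdot r$ in (2). In (6) this constant is multiplied by $b$, which has integral one under every member of $\mathcal Q$. ■

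## Appendix A. Boundary reports

Nothing in this appendix is needed for Theorem 4. In both examples $\Omega=\{0,1\}$, $\phi(\omega)=\omega$, and $\mathcal P$ contains all distributions. Thus $\mathcal R=[0,1]$, and the point masses force $h=0$.

**Example 1** *Let $\mathsf S(r,\omega)=2r\omega-r^2$ for $0<r<1$, and let $\mathsf S(0,\cdot)=\mathsf S(1,\cdot)=2$. Then (2) holds on $\mathcal R^\circ$ with $f=0$ and $G(r)=r^2$, which has subgradients on all of $\mathcal R$. Yet a boundary report beats every interior report. So (2) alone does not give weak elicitation on $\mathcal R^\circ$ when boundary reports compete.*

**Example 2** *Let $\mathsf S(r,\omega)=\omega\log r+(1-\omega)\log(1-r)$ for $0<r<1$, and let $\mathsf S(0,\cdot)=\mathsf S(1,\cdot)=\mathsf S(\tfrac12,\cdot)$. This real-valued rule weakly elicits $\Gamma$ on $\mathcal R^\circ$. In any representation (2), subtracting the values at the two outcomes gives*

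$$dG_r=\log\frac r{1-r}-f(1)+f(0),$$

*which tends to $-\infty$ as $r\downarrow0$. If $G$ were defined on $[0,1]$ with a subgradient $dG_0$, adding the subgradient inequalities at $0$ and $r$ would give $dG_0\le dG_r$ for all $r\in(0,1)$. This is impossible, so weak elicitation on $\mathcal R^\circ$ does not provide subgradients on all of $\mathcal R$.*

### Proof of Proposition 5

We use two textbook results (Rockafellar, 1970, Theorems 6.1 and 23.3). Let $x\in\mathcal R$ and $z\in\mathcal R^\circ$, and put $x_t=x+t(z-x)$. First, $x_t\in\mathcal R^\circ$ for $0<t\le1$. Second, if a convex $G:\mathcal R\to\mathbb R$ has no subgradient at $x$, then $(G(x_t)-G(x))/t\to-\infty$ as $t\downarrow0$.

**Proof** (a) Under (2), we have $G(\Gamma(p))+\mathbb E_p[f]=\mathsf S(\Gamma(p),p)$ whenever $\Gamma(p)\in\mathcal R^\circ$. The added condition is therefore (1) for boundary reports, and Theorem 4 accounts for the interior reports.

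(b) Given such a $G$, redefine $\mathsf S$ at boundary reports by (2) with $h=0$. Then (3) holds for all $r\in\mathcal R$ and $p\in\mathcal P$, as required.

For the converse, we may assume that $\mathsf S$ itself weakly elicits $\Gamma$ on $\mathcal R$. Take $f$, $\ell_r$ and $G$ from the proof of Theorem 4, and write $T(r,p)=\mathsf S(r,p)-\mathbb E_p[f]$ for all $r\in\mathcal R$. Extend $G$ to $\mathcal R$ by

$$G(x)=\sup_{r\in\mathcal R^\circ}\ell_r(x).$$

For $x=\Gamma(p)$, (1) and (4) give $G(x)\le T(x,p)$. The extension is thus finite and convex, and each $dG_r$ with $r\in\mathcal R^\circ$ remains a subgradient.

It remains to find a subgradient at a boundary point $x=\Gamma(p)$. Choose $q\in\mathcal P$ with $z=\Gamma(q)\in\mathcal R^\circ$. For $0<t\le1$, the mixture $p_t=p+t(q-p)$ has mean $x_t\in\mathcal R^\circ$, so

$$G(x_t)=T(x_t,p_t)\ge T(x,p_t)\ge G(x)+t\,\bigl(T(x,q)-T(x,p)\bigr).$$

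The quotients $(G(x_t)-G(x))/t$ are bounded below, and hence $G$ has a subgradient at $x$. ■
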